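# Attribute Order and the Length of Inhibitory Rules Built by the "Easy" Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest way to shorten a rule is to inspect its conditions once and drop each one that is not needed. Ostonov et al. apply this "easy" algorithm to set cover and to inhibitory rules, and remark that no guarantee is known for it. We determine what it guarantees when the order of inspection is random.

If every element lies in at most $g\ge2$ sets and an optimal cover has $\tau$ sets, then the output has at least $s$ sets with probability at most $3\tau s^{-1/(g-1)}$. Call a decision table total if it contains all combinations of attribute values. If a total table has $k$ decisions and a full inhibitory rule system of depth $d\ge2$, then a constructed rule has length at least $s$ with probability at most $7d\,s^{-1/((k-1)(d-1))}$, whatever the size of the table. Whenever these bounds are below 1, they are tight up to absolute constant factors.

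For total tables with two decisions, fixed $d\ge3$ and at most $q$ values per attribute, the worst-case expected length is $q^{\gamma(d)+o(1)}$, with an explicit exponent $\gamma(d)\sim d/\mathrm e$. For total tables with $n$ attributes and fixed $k$ and $d\ge4$, the number of orders needed in the worst case to keep all rules of bounded length is $\Theta(\log n)$.

**Keywords:** Inhibitory Rules · Set Cover · Random Order · Length · Total Decision Tables.

## 1 Introduction

An inhibitory rule concludes that the decision is different from a given value [6]. Such a rule is useful as an explanation only if it is short. Ostonov, Zielosko, Jabłoński, Magiera and Moshkov [11] construct inhibitory rules by a reduction to set cover, and compare three algorithms. They prove a logarithmic guarantee for the m-greedy algorithm. The "easy" algorithm, which deletes redundant sets one at a time, ranks last in their experiments, and their Remark 3 states that no guarantee is known for it. The same deletion procedure is a standard way to explain the predictions of classifiers [9].

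The easy algorithm has one free parameter, which is not examined in [11]: the order of the attributes. We ask what can be guaranteed by choosing this order at random, or as well as possible.

The closest earlier result is due to Veldt [15]. If every element lies in two sets, so that the problem is vertex cover, then a random order gives a 2-approximation in expectation. In general, the deleted sets form a random greedy independent set of a hypergraph. Bennett and Bohman [3] analyze that process under regularity assumptions. We know of no earlier bound in terms of the optimum when elements may lie in three or more sets. Other algorithms do have good guarantees when elements lie in few sets [2], or when the table is a Boolean function with short certificates [4, 10]. Our subject is the deletion algorithm itself.

The paper has six sections. Section 2 fixes the terminology. In particular, a table is *total* if all combinations of attribute values occur in it. The tables balance-scale, cars and nursery used in [11] are total, as is the table of any classifier on a finite product space.

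Section 3 treats the set cover problem. We prove a weighted inequality that contains the unweighted case of Veldt's theorem. It determines, up to absolute constant factors, the worst-case tail probability and expected approximation ratio of the easy algorithm.

Section 4 turns to total tables with $k$ decisions and a full system of depth $d$. With probability at least $1-\varepsilon$, the rule for a given row and decision has length at most $(7d/\varepsilon)^{(k-1)(d-1)}$. The exponent is optimal, and the m-greedy algorithm has no bound in terms of $k$ and $d$ at all. For two decisions and fixed $d$, we also find the exponent of the expected length as a function of the number of attribute values.

Section 5 studies orders that are shared by all rows of a total table. The best single order replaces the exponent $(k-1)(d-1)$ by $(k-1)(d-2)$, where $\varepsilon$ is now a fraction of the rows. For fixed $k$ and $d$, logarithmically many orders give a full system of minimum depth. For $d\ge4$, this many can be necessary even for bounded depth.

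Section 6 summarizes the results and their limits.

The main new tool is the following observation. Moving a deleted attribute earlier never changes the output. Hence a late reason for keeping an attribute can be converted, at a known cost in probability, into an early one that is easy to count.

## 2 Basic Concepts

We use the notions of [11]. A *decision table* $T$ has attributes $a_1,\dots,a_n$ and pairwise different rows, each labeled with a decision. All tables below have at least two decisions. The table is *total* if its rows are all tuples of a product $D_1\times\dots\times D_n$ of finite value sets.

Let $r$ be a row and let $t$ be a decision of $T$ other than that of $r$. A *rule for $T$, $r$ and $t$* is an expression
$$\bigwedge_{i\in B}(a_i=r_i)\to\ \ne t$$
that is *true*, meaning that no row with decision $t$ satisfies its left-hand side. Its *length* is $|B|$. A *full system* contains a rule for every such pair $r,t$, and its *depth* is the maximum length of its rules. We write $L^f(T)$ for the minimum depth of a full system. For two decisions, full systems coincide with the complete systems of [11].

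Let $(P,F)$ be a set cover problem with $F=\{S_1,\dots,S_n\}$. Each $x\in P$ defines the set $\{i:x\in S_i\}$. The inclusion-minimal sets of this form are called *edges*, and the largest size of an edge is the *rank*. A set of indices is a *cover* if and only if it meets every edge. Rules for $T$, $r$ and $t$ correspond to covers of a set cover problem whose edges are the minimal sets of attributes on which $r$ differs from a row with decision $t$ [11].

Given an order of the indices, the *easy algorithm* starts with $R=\emptyset$ and processes the indices in turn. It *removes* $v$, adding it to $R$, unless $R\cup\{v\}$ contains an edge. It returns the complement $B$ of the final set $R$. For a table, we denote the length $|B|$ of the resulting rule by $\lambda(T,r,t)$.

A *random order* is generated by independent *times* $\theta_1,\dots,\theta_n$, uniform in $(0,1)$. We ignore ties, which have probability zero.

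## 3 The Easy Algorithm for the Set Cover Problem

### 3.1 Auxiliary Statements

A *witness* for an index $v\notin R$ is an edge $e$ with $e\setminus R=\{v\}$.

**Lemma 1.** *The algorithm removes exactly the set $R$ if and only if $R$ contains no edge and every $v\notin R$ has a witness whose other indices are earlier than $v$. In particular, decreasing the times of removed indices does not change the output.*

*Proof.* The conditions are clearly necessary. Suppose that they hold and that the algorithm has agreed with $R$ before it processes $v$. If $v\in R$, the first condition shows that $v$ is removed. Otherwise, the second shows that $v$ is kept. Both conditions survive when times in $R$ are decreased. □

At any moment, an index is *open* if it is unprocessed and could be removed now. An index that stops being open never becomes open again. We say that $c$ *closes* $v\ne c$ if $v$ is open just before $c$ is processed, but not just after.

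The next lemma is the symmetry argument of Veldt [15], which goes back to Ailon, Charikar and Newman [1].

**Lemma 2.** *Fix an index $c$ and a time $p\ge0$. Conditionally on the history up to time $p$, the expected number of indices closed by $c$ after time $p$ is at most $1$.*

*Proof.* Before a step, let $N$ be the set of indices $v\ne c$ such that $c$ and $v$ are both open but cannot both be removed. If $c$ is processed next, it closes $|N|$ indices. The next index is uniform among the unprocessed ones. So the expected number closed by $c$ at this step equals the probability that the next index lies in $N$.

If the latter event occurs, then $c$ stops being open, and $N$ is empty from then on. It therefore occurs at most once. Summing over the steps proves the lemma. □

**Lemma 3.** *Let $C$ be a cover, let $Q\supseteq C$, and suppose that $|e\setminus Q|\le m$ for every edge $e$, where $m\ge1$. Put $\theta_*=\min_{c\in C}\theta_c$. Then*
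$$\mathbb E\big[\,|B|\,\theta_*^{\,m-1}\big]\le 2|Q|. \tag{1}$$
*Consequently, for all $p,s>0$,*
$$\Pr[|B|\ge s]\le |C|\,p+2|Q|\,p^{1-m}/s. \tag{2}$$

*Proof.* Let $v\in B\setminus Q$. Every witness for $v$ meets $Q$. Choose the witness $e(v)$ whose latest index in $Q$ is as early as possible, breaking ties by a fixed order of the edges. Call that index $c(v)$. Both $e(v)$ and $c(v)$ depend only on $R$ and on the times in $Q$. Lemma 1 gives $\theta_v>\theta_{c(v)}$. Since $e(v)$ meets $C$, we also have $\theta_{c(v)}\ge\theta_*$.

Fix $v\notin Q$, $c\in Q$ and an edge $e$ containing both. Let $\Omega$ be the event that $v\in B$, $e(v)=e$ and $c(v)=c$. Put $G=e\setminus(Q\cup\{v\})$, so that $|G|\le m-1$. Let $\Phi$ multiply the times of the indices in $G$ by $\theta_c$. This map is injective and has Jacobian $\theta_c^{|G|}\ge\theta_c^{m-1}$. On $\Omega$ we have $G\subseteq R$, so $\Phi$ preserves $R$ by Lemma 1. It also preserves the times in $Q$. Hence $\Phi(\Omega)\subseteq\Omega$.

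We claim that $c$ closes $v$ on $\Phi(\Omega)$. Just before $c$ is processed, $v$ is unprocessed. It is also open, since otherwise it would have a witness whose other indices are all earlier than $c$, contrary to the choice of $c(v)$. Just after $c$ is processed, all of $e\setminus\{v\}$ has been removed. This proves the claim, and so
$$\mathbb E\big[\theta_c^{m-1}\mathbf 1_\Omega\big]\le\Pr[\Phi(\Omega)]\le\Pr[\Omega\text{ and }c\text{ closes }v].$$

For fixed $v$ and $c$, the events $\Omega$ belonging to different edges are disjoint. Summing over $e$, $v$ and $c$ and applying Lemma 2, we obtain
$$\mathbb E\sum_{v\in B\setminus Q}\theta_{c(v)}^{m-1}\le|Q|.$$
The indices in $B\cap Q$ contribute at most $|Q|$ to the left-hand side of (1), which proves (1).

Finally, $\Pr[\theta_*\le p]\le|C|p$. If $\theta_*>p$ and $|B|\ge s$, then $|B|\theta_*^{m-1}\ge sp^{m-1}$. Markov's inequality gives (2). □

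### 3.2 Bounds on the Cardinality of the Cover

**Theorem 1.** *Let $g\ge2$, and let $(P,F)$ have rank at most $g$ and minimum cover cardinality $\tau$. Under a random order, for every $s\ge1$,*
$$\Pr[|B|\ge s]\le3\tau s^{-1/(g-1)}\qquad\text{and}\qquad \mathbb E|B|\le6\tau|P|^{1-1/(g-1)}.$$
*Conversely, for all integers $s\ge\tau\ge1$ there is such a problem with $|P|=\tau s$ and*
$$\Pr[|B|\ge s]\ge\tfrac18\min\{1,\tau s^{-1/(g-1)}\}.$$

*Proof.* Put $m=g-1$ and let $Q=C$ be an optimal cover. The first bound is (2) with $p=s^{-1/m}$. For $m=1$, the second bound follows from (1). Let $m\ge2$. Different indices of $B$ have different witnesses, so $|B|\le|P|$. Therefore
$$\mathbb E|B|\le3\tau\sum_{s=1}^{|P|}s^{-1/m}\le6\tau|P|^{1-1/m}.$$

For the converse, take $\tau$ indices called *centers* and $s$ disjoint *blocks* of $m$ further indices. The edges are all unions of one center and one block, and $P$ has one element per edge. The optimum is $\min\{\tau,s\}=\tau$.

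Put $p=(2s)^{-1/m}$. Let $\mathcal E$ be the event that some center has time at most $p$ and no block has all its times at most $p$. Then
$$\Pr[\mathcal E]\ge(1-\mathrm e^{-\tau p})(1-sp^m)\ge\tfrac14\min\{1,\tau p\}\ge\tfrac18\min\{1,\tau s^{-1/m}\}. \tag{3}$$
On $\mathcal E$, the earliest center is removed. Hence $B$ meets every block. □

*Remark 1.* Taking $\tau=1$ shows that the worst-case expected approximation ratio is $\Theta(|P|^{1-1/(g-1)})$. Thus the constant ratio for vertex cover fails already at rank 3. Nevertheless, with probability at least $1-\varepsilon$, the cover has at most $(3\tau/\varepsilon)^{g-1}$ sets, however large $P$ is.

## 4 Inhibitory Rules Constructed under a Random Order

### 4.1 The Probability of a Long Rule

The next lemma adapts two standard facts about certificates of Boolean functions [5, 10] to inhibitory rules.

**Lemma 4.** *Let $T$ be a total table with at most $k$ decisions and $L^f(T)\le d$.*

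*(a) For each decision $w$ there is a set $Q_w$ of at most $(k-1)d$ attributes such that every rule for $T$, any row, and $w$ uses an attribute of $Q_w$.*

*(b) Every edge $e$ for $T$, $r$ and $t$ satisfies $|e|\le(k-1)d$ and $\big|e\setminus\bigcup_{w\ne t}Q_w\big|\le(k-1)(d-1)$.*

*Proof.* (a) Take a row $y$ with decision $w$. For each other decision, take a rule of length at most $d$ for $y$. Let $Q_w$ consist of the attributes of these rules. Every row that agrees with $y$ on $Q_w$ has decision $w$. If a rule with right-hand side $\ne w$ avoided $Q_w$, then by totality one of these rows would satisfy it, which is impossible.

(b) Let $y$ have decision $t$ and differ from $r$ exactly on $e$. For $w\ne t$, let $A_w$ be the attribute set of a rule of length at most $d$ for $T$, $y$ and $w$.

Let $i\in e$, and replace $y_i$ by $r_i$. By the minimality of $e$, the new row has a decision $w\ne t$. It cannot satisfy the rule chosen for $w$, so $i\in A_w$. Thus $e\subseteq\bigcup_{w\ne t}A_w$. Both bounds follow, since $A_w$ meets $Q_w$. □

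**Theorem 2.** *Let $k,d\ge2$ and $m=(k-1)(d-1)$. Let $T$ be a total table with at most $k$ decisions and $L^f(T)\le d$. Under a random order, for all $r$, $t$ and $s\ge1$,*
$$\Pr[\lambda(T,r,t)\ge s]\le7d\,s^{-1/m}.$$
*For every integer $s\ge1$ there are such $T$, $r$ and $t$ for which this probability is at least $\frac1{16}\min\{1,d\,s^{-1/m}\}$.*

*Proof.* Let $C$ be the attribute set of a shortest rule for $T$, $r$ and $t$, and put $Q=C\cup\bigcup_{w\ne t}Q_w$. Then $|C|\le d$ and $|Q|\le((k-1)^2+1)d$. By Lemma 4, we may apply (2). With $p=2s^{-1/m}$, it gives
$$\Pr[\lambda\ge s]\le\Big(2+2\big((k-1)^2+1\big)2^{1-m}\Big)\,d\,s^{-1/m}.$$
The upper bound follows because $m\ge k-1$ and $(j^2+1)2^{1-j}\le5/2$ for all integers $j\ge1$.

For the lower bound, we define a table $T_{k,d,s}$. Its attributes are $d-1$ centers and $s$ blocks. Each block consists of $k-1$ numbered *groups* of $d-1$ attributes. All value sets are $\{0,\dots,M\}$, for any fixed $M\ge s$. A center is *active* if its value lies in $\{1,\dots,s\}$. A group is *filled* if all its values are 1. The decisions are as follows.

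- If no center is active, the decision is 1.
- If at least two centers are active, the decision is $k$.
- If exactly one center is active and its value is $j$, the decision is the number of the first unfilled group of block $j$. It is $k$ if there is no such group.

We check that $L^f\le d$. In the first two cases, the centers determine the decision. In the third case, let $l$ be the decision and let $w\ne l$. A true rule with right-hand side $\ne w$ is obtained from the following attributes.

- If $w=k$, take all centers and one attribute showing that group $l$ is unfilled.
- If $l<w<k$, take the active center and the same attribute.
- If $w<l$, take the active center and group $w$.

In the last two rules the other centers may be omitted, since activating one of them gives the decision $k\ne w$.

Call a row *neutral* if none of its values lies in $\{1,\dots,s\}$. For a neutral row $r$ and $t=k$, the edges are the pairs of centers and the unions of one center and one block. On the event $\mathcal E$ of (3), with $\tau=d-1$, the earliest center is again removed, so $\lambda\ge s$. Since $d-1\ge d/2$, the lower bound follows. □

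No comparable statement holds for the m-greedy algorithm of [11]. That algorithm repeatedly selects a set covering the most uncovered elements, and afterwards deletes redundant sets.

**Proposition 1.** *For every integer $s\ge1$ there is a total table $T$ with two decisions and $L^f(T)\le2$ on which the m-greedy algorithm returns a rule of length $s+1$.*

*Proof.* Take attributes $c\in\{0,\dots,s\}$, $b_0\in\{0,1\}$ and $b_1,\dots,b_s\in\{0,\dots,4s+4\}$. The decision is 2 if $b_c\ne0$, and 1 otherwise. Let $r$ be the zero row and $t=2$.

Suppose that a proper subset of $\{b_1,\dots,b_s\}$ has been selected, and consider the rows that vanish on it. Selecting another $b_j$ with $j\ge1$ leaves uncovered at most a fraction $1/(4s+5)$ of these rows. Selecting $c$ leaves a fraction $1/(2s+2)$, and selecting $b_0$ leaves at least $1/(4s+4)$. Hence $b_1,\dots,b_s$ are selected first, and then $b_0$. None of them is redundant. □

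On the same table, Lemma 4 and (1) show that the easy algorithm with a random order has expected length at most 4 for every row.

### 4.2 The Expected Length

The tails in Theorem 2 are heavy, so the expected length can depend on the number of attribute values. Define
$$\gamma(d)=\max_{0\le h\le d-1}\ (d-1-h)\sum_{j=1}^{h}\frac1{d-j},$$
where $h$ is an integer. Thus $\gamma(3)=1/2$, $\gamma(4)=5/6$ and $\gamma(5)=7/6$. As in the secretary problem [7], comparison with $x\ln(d/x)$ gives $\gamma(d)/d\to1/\mathrm e$.

**Theorem 3.** *Fix $d\ge3$ and let $q\ge2$. Consider total tables with two decisions, at most $q$ values per attribute, and $L^f(T)\le d$. Under a random order, the maximum of $\mathbb E\,\lambda(T,r,t)$ is $\Omega(q^{\gamma(d)})$ and $O(q^{\gamma(d)}\log^{d-1}q)$. The implied constants depend only on $d$.*

*Proof.* For real $x\le d-1$ and $1\le j\le d-1$, put
$$\beta_j(x)=\frac{x-j+1}{d-j}=1-\frac{d-1-x}{d-j},\qquad \psi(x)=x-\sum_{j=1}^{d-1}\max\{0,\beta_j(x)\}.$$
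The numbers $\beta_j(x)$ do not increase with $j$. The function $\psi$ increases for $x\le0$ and is linear between consecutive integers. At an integer $h\ge0$, it equals the expression in the definition of $\gamma(d)$. Hence $\max\psi=\gamma(d)$.

**Lower bound.** Choose an integer $h\ge1$ with $\psi(h)=\gamma(d)$. Take a complete $(q-1)$-ary tree with $h$ levels of inner nodes. Each inner node has its own attribute with values $0,\dots,q-1$. Each leaf has its own block of $d-h$ binary attributes.

To find the decision, start at the root. Value 0 gives decision 1, and a nonzero value leads to the corresponding child. At a leaf, the decision is 2 if the block consists of ones, and 1 otherwise. At most $d$ attributes are read, so $L^f\le d$. For the zero row and $t=2$, each edge consists of the path to a leaf and the block of that leaf.

Put $p_l=\frac1{2d}(q-1)^{-\beta_l(h)}$, so that $p_1\le\dots\le p_h$. Fix a leaf with path $u_1,\dots,u_h$. At most $(q-1)^{h-l+1}$ edges meet this path exactly in $u_1,\dots,u_l$, and each has $d-l$ further indices. Call such an edge *early* if all its further indices have times at most $p_l$. The probability that an early edge exists is at most $\sum_{l=1}^h(2d)^{-(d-l)}\le1/2$. This event is independent of the times on the path.

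Suppose that no edge is early and that $\theta_{u_l}\le p_l$ for all $l$. Then no $u_l$ is the latest index of an edge, so the whole path is removed. An attribute of the leaf's block must then be kept. Summing over the leaves gives
$$\mathbb E\lambda\ge\tfrac12(q-1)^hp_1\cdots p_h=\Omega(q^{\psi(h)}).$$

**Upper bound.** *Step 1: ordering the edges.* For every row whose decision is not $t$, fix a rule of length at most $d$ that excludes $t$. For every edge $e$, fix a row $y$ with decision $t$ that differs from $r$ exactly on $e$. By Lemma 4, $|e|\le d$.

We list $e$ as $u_1,u_2,\dots$ as follows. Suppose that $u_1,\dots,u_{j-1}$ do not exhaust $e$. Let $z$ agree with $y$ on these attributes and with $r$ elsewhere. By minimality, the decision of $z$ is not $t$. The row $y$ violates a condition of the rule fixed for $z$, and we take the attribute of that condition as $u_j$.

Call the resulting sequences $(u_1,\dots,u_j)$ the *$j$-prefixes*. At each step there are at most $d$ choices of an attribute and fewer than $q$ choices of its value. Hence there are at most $d^jq^{j-1}$ $j$-prefixes. In particular, $|B|=O(q^{d-1})$ always. The event that some 1-prefix has time at most $q^{-d}$ therefore contributes $O(1)$ to $\mathbb E|B|$.

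*Step 2: choosing witnesses.* Order the edges by declaring that $e$ precedes $e'$ if the latest index of $e\triangle e'$ lies in $e'$. For $v\in B$, let $e$ be its first witness in this linear order. By Lemma 1, $v$ is the latest index of $e$.

Let $c\in e\setminus\{v\}$. Let $G$ consist of the indices of $e\setminus\{v\}$ later than $c$, and let $R'$ consist of the removed indices earlier than $c$. Then
$$\text{every edge inside }R'\cup G\cup\{c,v\}\text{ contains }G\cup\{c,v\}. \tag{4}$$
Indeed, such an edge is a witness for $v$. If it missed an index of $G\cup\{c\}$, it would precede $e$.

Write $e=(u_1,u_2,\dots)$ and $v=u_i$. For $j<i$, let $p_j$ be the smallest power of $1/2$ that is at least $\max_{l\le j}\theta_{u_l}$. The *type* of $v$ is $(i,p_1,\dots,p_{i-1})$. By Step 1, we need only consider the $O(\log^{d-1}q)$ types in which all $p_j$ exceed $q^{-d}$.

Fix a type. Let $X$ be the expected number of indices of this type, and put $\Pi=p_1\cdots p_{i-1}$. Summing over the $i$-prefixes gives
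$$X\le d^iq^{i-1}\Pi. \tag{5}$$

*Step 3: moving indices earlier.* Let $j<i$, and suppose that $j=1$ or $p_{j-1}<p_j$. We show that
$$X=O\big(q^{j-1}\,\Pi\,p_j^{-(d-j)}\big). \tag{6}$$

Call an index *marked* if it ends a $j$-prefix whose $l$th term has time at most $p_l$ for every $l<j$. The marked indices are known at time $p_j/2$. By Lemma 2, the expected number of indices closed after that time by marked indices is at most the expected number of marked indices. This is at most
$$Y=d^jq^{j-1}p_1\cdots p_{j-1}.$$

Give the pairs $(\theta,v)$ the product of Lebesgue measure and counting measure. The pairs of the fixed type have measure $X$. For such a pair take $c=u_j$, so that $p_j/2<\theta_c\le p_j$, and define $G$ and $R'$ as in Step 2. All indices of $G$ have positions greater than $j$. Put $p_l=1$ for $l\ge i$. Obtain $\theta'$ by multiplying the time of each $u_l\in G$ by $p_j/(2p_l)$.

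By Lemma 1, the output is unchanged. Under $\theta'$, the set removed before $c$ is $R'\cup G$. By (4), $c$ now closes $v$. Moreover, $c$ is marked. Thus the map $(\theta,v)\mapsto(\theta',v)$ takes values in a set of measure at most $Y$.

This map is piecewise linear, with Jacobian at least
$$J=\prod_{j<l\le d,\ l\ne i}\frac{p_j}{2p_l}\ \ge\ \frac{2^{-d}\,p_j^{\,d-j-1}}{p_{j+1}\cdots p_{i-1}}.$$

We bound its multiplicity by the minimal fragment idea of Park and Pham [12]. The pair $(\theta',v)$ determines the index $c$ that closes $v$, and hence the set $R'\cup G\cup\{c,v\}$. Pick an edge inside this set by a fixed convention. By (4), this edge contains $G$. To recover $\theta$, it suffices to say which indices of the edge were moved and what their positions $l$ were. There are at most $(d+1)^d$ possibilities. Therefore $XJ\le(d+1)^dY$, which gives (6).

*Step 4: combining the bounds.* Assume $X>0$ and write $X=Aq^x\Pi$, where $A$ is a constant valid in both (5) and (6). By (5), $x\le i-1\le d-1$. By (6), $p_j\le q^{-\beta_j(x)}$ for each $j$ considered in Step 3. For the other $j<i$ we have $p_j=p_{j-1}$, so the same inequality follows from $\beta_j\le\beta_{j-1}$. Also $p_j\le1$, and $\beta_j(x)\le0$ for $j\ge i$. Hence
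$$X\le Aq^{\psi(x)}\le Aq^{\gamma(d)}.$$
Summing over the types completes the proof. □

*Remark 2.* For the worst order, the corresponding maximum is $\Theta(q^{d-1})$. The upper bound is in Step 1. For the lower bound, take $h=d-1$ in the tree above and process the inner nodes first. Thus, for large $d$, a random order divides the exponent by about $\mathrm e$.

## 5 Systems of Inhibitory Rules Constructed under Fixed Orders

In [11], one order serves all rows of a table. Given an order, call a row $r$ *$s$-long* if $\lambda(T,r,t)\ge s$ for some $t$.

**Theorem 4.** *Let $k\ge2$, $d\ge3$ and $m=(k-1)(d-2)$, and let $s\ge1$ be an integer. Consider total tables with at most $k$ decisions.*

*(a) If $L^f(T)\le2$, then some order gives a full system of depth at most $2k(k-1)+1$.*

*(b) If $L^f(T)\le d$, then under some order the fraction of $(s+k(k-1)d)$-long rows is at most $7kd\,s^{-1/m}$.*

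*(c) There is a table with $L^f(T)\le d$ in which, under every order, the fraction of $s$-long rows is at least $\frac1{32}\min\{1,(d-1)s^{-1/m}\}$.*

*Proof.* For (a) and (b), place the attributes of $Q=\bigcup_wQ_w$ last. Fix $r$ and $t$. Let $T'$ consist of the rows that agree with $r$ on $Q$, with the columns of $Q$ deleted. Until it reaches $Q$, the algorithm runs exactly as on $T'$. If $t$ does not occur in $T'$, then all attributes outside $Q$ are removed. Otherwise, $T'$ is total, and Lemma 4(a) gives $L^f(T')\le L^f(T)-1$.

In case (a), the rows of $T'$ with decision $t$ then form a product set. There is only one edge, so only one attribute outside $Q$ is kept. Since $|Q|\le2k(k-1)$, this proves (a).

In case (b), order the attributes outside $Q$ at random and apply Theorem 2 to $T'$. Sum over $t$ and average over $r$. Some order is at least as good as the average, and $|Q|\le k(k-1)d$.

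For (c), take $T_{k,d-1,s}$, which has $n=d-2+sm$ attributes, and choose $M\ge2ns$. Then at least half of its rows are neutral. Construct $T$ with $n$ *pool* attributes and a *selector*, whose values are the bijections from the pool to the attributes of $T_{k,d-1,s}$. The decision is computed in $T_{k,d-1,s}$ after applying the selected bijection. Clearly, $L^f(T)\le d$.

Fix any order. Take $t=k$ and a row with neutral pool values and a uniformly random selector value. The induced order of the attributes of $T_{k,d-1,s}$ is uniform. If the selector is kept, the run on the pool coincides with the run on $T_{k,d-1,s}$.

If the selector is removed, then at most $m$ pool attributes are removed, because any $m+1$ of them can act as a center and a block. The length is then at least $n-m\ge s$.

So the row is $s$-long whenever the run on $T_{k,d-1,s}$ gives length at least $s$. The proof of Theorem 2 bounds the probability of this event for every neutral row, and (c) follows. □

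By (c), already for $d=3$ no single order guarantees a bounded depth. We therefore allow several orders and keep the shortest rule found for each row and decision. The upper bound below combines the critical clause argument of Paturi, Pudlák and Zane [13] with a random family of orders, in the spirit of scrambling families [14].

**Theorem 5.** *(a) For all $n$ and $k,d\ge2$, put $g=(k-1)d$. There are $\lfloor d\,g^{d+1}\ln n\rfloor+1$ orders of $n$ attributes with the following property. For every total table with at most $k$ decisions and $L^f(T)\le d$, and for all $r$ and $t$, one of these orders gives a shortest rule.*

*(b) For all integers $h,s\ge1$ there is a total table with two decisions, $2^{h+1}(s+1)+1$ attributes and $L^f(T)\le4$ such that, for any $h$ orders, some row is $s$-long under all of them.*

*Proof.* (a) Let $C$ be an optimal cover, so that $|C|\le d$. Each $c\in C$ has an edge $e_c$ with $e_c\cap C=\{c\}$, and $|e_c|\le g$ by Lemma 4. If every $c$ is the latest index of $e_c$, then the output is $C$ by Lemma 1.

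These events are increasing in the times of $C$ and decreasing in the other times. By Harris's inequality [8], events monotone in the same direction in independent variables are positively correlated. Hence they all hold with probability at least $g^{-d}$.

There are at most $n^{dg}$ possible collections $\{(c,e_c):c\in C\}$. With $h$ independent random orders, the probability that some collection is served by none of them is at most $n^{dg}\exp(-hg^{-d})$. This is less than 1 for the stated number of orders.

(b) Take a pool of $2^{h+1}(s+1)$ attributes with values $0,\dots,s$, and a selector. A value of the selector names two centers $c_1,c_2$ and two lists $A_1,A_2$ of $s$ attributes each. All named attributes are distinct members of the pool, and all such choices are allowed.

The decision is 2 if both centers are nonzero. It is also 2 if exactly one center $c_i$ is nonzero, its value is $j$, and the $j$th attribute of $A_i$ is nonzero. Otherwise it is 1. Four attributes always determine the decision, so $L^f(T)\le4$.

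Given $h$ orders, we find disjoint subsets $U,V$ of the pool, each of size $s+1$, such that in each order one of them entirely precedes the other. Start with two halves of the pool. For each order in turn, split $U\cup V$ at its median. One set has at least half of its members in the first part, and the other has at least half in the second. Keep such halves.

Choose $c_1\in U$ and $c_2\in V$, and put $A_1=V\setminus\{c_2\}$ and $A_2=U\setminus\{c_1\}$. Take the row with this selector value and zeros in the pool.

In each order, some center $c_i$ precedes both the other center and all of $A_i$. If the selector is kept, then $c_i$ is removed, so all $s$ attributes of $A_i$ are kept. If the selector is removed, then at most one pool attribute is removed, since any two can act as the centers. In both cases, the length is at least $s$. □

## 6 Conclusions

Under a random order, the easy algorithm has a guarantee that depends only on the rank and the optimum of the set cover problem. On total tables, it depends only on the number of decisions and the minimum depth of a full system. Both tail bounds are tight up to absolute constant factors. For total tables with two decisions and fixed depth $d$, the worst-case expected length grows with the number of attribute values with exponent $\gamma(d)\sim d/\mathrm e$. For total tables with fixed $k$ and $d\ge4$, one order can serve most rows, while serving all rows takes $\Theta(\log n)$ orders in the worst case.

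The lower bounds for tables use large value sets and very many rows, so they do not predict behavior on small benchmarks. We have not analyzed the e-greedy algorithm of [11]. Two questions remain open: the exponent of the expected length for more than two decisions, and the smallest depth attainable by a single order when every attribute has at most $q$ values.

## References

1. Ailon, N., Charikar, M., Newman, A.: Aggregating inconsistent information: ranking and clustering. J. ACM **55**(5), Article 23 (2008)
2. Bar-Yehuda, R., Even, S.: A linear-time approximation algorithm for the weighted vertex cover problem. J. Algorithms **2**(2), 198–203 (1981)
3. Bennett, P., Bohman, T.: A note on the random greedy independent set algorithm. Random Struct. Algorithms **49**(3), 479–502 (2016)
4. Blanc, G., Koch, C., Lange, J., Strassle, C., Tan, L.-Y.: Certification with an NP oracle. arXiv:2211.02257 (2022)
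5. Blum, M., Impagliazzo, R.: Generic oracles and oracle classes. In: FOCS 1987, pp. 118–126. IEEE (1987)
6. Delimata, P., Moshkov, M.J., Skowron, A., Suraj, Z.: Inhibitory Rules in Data Analysis: A Rough Set Approach. Studies in Computational Intelligence, vol. 163. Springer (2009)
7. Ferguson, T.S.: Who solved the secretary problem? Statistical Science **4**(3), 282–289 (1989)
8. Harris, T.E.: A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. **56**, 13–20 (1960)
9. Ignatiev, A., Narodytska, N., Marques-Silva, J.: Abduction-based explanations for machine learning models. In: AAAI 2019, pp. 1511–1519 (2019)
10. Nisan, N.: CREW PRAMs and decision trees. SIAM J. Comput. **20**(6), 999–1007 (1991)
11. Ostonov, A., Zielosko, B., Jabłoński, K., Magiera, K., Moshkov, M.: Optimization of inhibitory rules. In: ICCS 2026. Springer (2026). DOI: 10.1007/978-3-032-29915-4_25
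12. Park, J., Pham, H.T.: A proof of the Kahn–Kalai conjecture. J. Amer. Math. Soc. **37**(1), 235–243 (2024)
13. Paturi, R., Pudlák, P., Zane, F.: Satisfiability coding lemma. In: FOCS 1997, pp. 566–574. IEEE (1997)
14. Spencer, J.: Minimal scrambling sets of simple orders. Acta Math. Acad. Sci. Hungar. **22**, 349–353 (1971)
15. Veldt, N.: Growing a random maximal independent set produces a 2-approximate vertex cover. In: SOSA 2024. SIAM (2024)
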